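# The Limits of Link Subsidies in Congestion Games with Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much efficiency can a subsidy budget buy when users value money differently? We study non-atomic routing on arbitrary networks with latencies $a_ex^d+b_e$. Price sensitivities lie in a known range $[1,u]$ with $u>1$, and total spending is at most $\beta$ times the total latency. We determine the best price of anarchy over all continuous link subsidy rules that see the whole network and all current link flows, but not the origin–destination demands or individual sensitivities. No such rule improves on sharing the budget in proportion to free-flow travel time, up to a tuned cap. Knowing the demands and sensitivities does not help asymptotically: for fixed $u$ and $\beta$, the best price of anarchy is $(1+o(1))(1-1/u)\,d/\ln d$ as $d\to\infty$, with or without this knowledge. If subsidies are attached to routes instead of links, heterogeneity has no effect on the optimal guarantee, which is at most $\max\{1,1/\beta\}$ for every $d$.

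## I. Introduction

When the users of a shared network choose their own routes, total delay can be far above its minimum. The worst-case ratio between the two is the *price of anarchy* [2]. An operator can reduce it by charging tolls or paying subsidies, but faces two obstacles: only so much money can change hands, and users differ in how they trade money against time.

Ferguson, Brown and Marden [1] compared the two instruments under these obstacles. They found that bounded subsidies outperform bounded tolls for identical users, but are less robust to heterogeneity. They quantified the trade-off for affine incentives on fully utilized parallel networks with affine latencies. This leaves open what subsidies can guarantee on general networks. It also leaves open why they are fragile. The cause could be the simple form of the mechanisms, the designer's lack of information, or the use of rewards itself.

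Much is known about tolls. Unbounded tolls induce optimal routing for a known heterogeneous population [3], [4]. Large flow-dependent tolls approach it for an unknown population, and optimal bounded affine tolls are known for parallel affine networks [5]. Meir and Parkes [6] bound the inefficiency of diverse populations under given cost distortions. For identical users, Bonifaci, Salek and Schäfer [7] give tight bounds for tolls capped at a fraction of each link's latency; the affine case also appears in [8].

Less is known about subsidies. Maillé and Stier-Moses [9] optimize rebates for identical users while accounting for their cost. Subsidies proportional to free-flow time appear in [1] and, for identical users, in the demand-independent prices of Colini-Baldeschi, Klimm and Scarsini [10]. Loiseau et al. [11] share a fixed budget among users who reduce their peak-time demand. The link mechanism below combines these last two ideas. Our main contribution is a matching lower bound against a much larger class of mechanisms.

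We work with latencies $a_ex^d+b_e$ and a limit on total payments. The results are arranged as follows.

**Section III: Optimal Link Subsidies.** Theorem 1 gives the best price of anarchy of continuous link subsidy mechanisms that do not know the demands or individual sensitivities, for every budget and every level of heterogeneity.

**Section IV: Comparison with Tolls.** Theorem 2 gives a budget below which subsidies beat tolls. When sensitivities may differ by a factor of at least $(d+1)^{1/d}$, tolls win at every larger budget.

**Section V: Subsidies with Full Information.** Theorem 3 shows that a designer who knows everything does no better to leading order as $d\to\infty$.

**Section VI: Route Subsidies.** Theorem 4 shows that paying for routes removes the effect of heterogeneity on the optimal guarantee, with no additional knowledge of the population.

## II. Preliminaries

### A. System Model

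A *network* is a finite directed graph, possibly with parallel links. Each link $e$ has latency
$$\ell_e(x)=a_ex^d+b_e,\qquad a_e,b_e\ge0,$$
where the degree $d\ge1$ is fixed. The case $d=1$ gives all affine latencies, and $d=4$ gives the usual Bureau of Public Roads functions.

A *trip table* assigns a mass of non-atomic users to each pair of distinct nodes joined by a path. Each user chooses a simple path, or *route*. A flow with link loads $f=(f_e)$ has total latency $\mathcal L(f)=\sum_ef_e\ell_e(f_e)$. The minimum over feasible flows is $\mathcal L^{\rm opt}$, which we assume is positive.

The latency of a route is $\ell_P=A_P+B_P$, where $A_P=\sum_{e\in P}a_ef_e^d$ is its *congestion delay* and $B_P=\sum_{e\in P}b_e$ is its *free-flow time*. The *free-flow share* of a flow is
$$q(f)=\frac{\sum_eb_ef_e}{\mathcal L(f)}\in[0,1].$$

### B. Incentives

Each user has a price sensitivity $s\in[1,u]$, where $u>1$. The lower endpoint fixes the unit of money. If route $P$ pays a subsidy $\sigma_P\ge0$, the user's cost is $\ell_P-s\sigma_P$. Under a toll $\tau_P\ge0$ it is $\ell_P+s\tau_P$. In a *Nash flow*, every user takes a route of minimum cost.

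*Link* subsidies have the form $\sigma_P=\sum_{e\in P}\sigma_e$ with all $\sigma_e\ge0$, and link tolls are defined in the same way. *Route* subsidies need not be additive.

A flow *respects the budget* $\beta>0$ if the total subsidy paid, or the total toll collected, is at most $\beta\mathcal L(f)$. This aggregate constraint is mentioned in [1]. It is weaker than the per-link bound $\sigma_e\le\beta\ell_e$ analyzed there.

### C. Mechanisms & Performance Metrics

A *mechanism* assigns to each network a continuous map from load vectors with $\mathcal L(f)>0$ to incentives. An incentive may thus depend on $u$, the topology, every latency function and every current load. It may not depend on the trip table or on individual sensitivities. Continuity ensures that a Nash flow exists, since a non-atomic game with finitely many actions and costs continuous in the aggregate flow has a pure equilibrium [12].

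We require every Nash flow to respect the budget. The price of anarchy of a mechanism is the supremum of $\mathcal L(f)/\mathcal L^{\rm opt}$ over all networks, trip tables, sensitivities and Nash flows. Its infimum over link subsidy, link toll and route subsidy mechanisms is denoted by
$$\mathrm{PoA}^{\rm link}(\beta),\qquad \mathrm{PoA}^{\rm toll}(\beta),\qquad \mathrm{PoA}^{\rm route}(\beta),$$
respectively. We call $1-\mathcal L^{\rm opt}/\mathcal L(f)$ the *loss* of a flow, and $1-1/\mathrm{PoA}$ the worst-case loss.

For $t\ge0$, define
$$\omega(t)=\max_{0\le\zeta\le1}\left\{1-\zeta^{d+1}-(1+t)(1-\zeta)\right\}.$$
The maximizer is $\zeta_t=\min\{1,((1+t)/(d+1))^{1/d}\}$, so
$$\omega(t)=d\left(\frac{1+t}{d+1}\right)^{1+1/d}-t\quad(t\le d),\qquad \omega(t)=0\quad(t\ge d).\tag{1}$$
The function $\omega$ is convex, with $\omega'(t)=-(1-\zeta_t)$. For $t\le d$, the maximum is unchanged if $\zeta$ ranges over $[0,\infty)$. The worst-case loss without incentives is $\omega(0)$ [2], and $\omega(t)$ is the loss found in [7] for identical users and tolls capped at $t\ell_e$.

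### D. Summary of Contributions

The three instruments behave differently even on small budgets. For affine latencies and $u=2$, our results give the following optimal prices of anarchy, rounded to three decimals. The value without incentives is $4/3$.

| Budget $\beta$ | Link tolls | Link subsidies | Route subsidies |
|---|---|---|---|
| 0.01 | 1.325 | 1.241 | 1.224 |
| 0.10 | 1.254 | 1.207 | 1.076 |
| 0.20 | 1.190 | 1.207 | 1.028 |

Link subsidies make good use of a small budget and then stop improving. Theorems 1 and 3 show how little is gained from more elaborate rules or more information. Theorem 4 locates the cause: a payment attached to a link can be collected by users whom the designer does not want to move.

## III. Optimal Link Subsidies

### A. General Characterization

For a cap $c\in[0,1/u)$, the *pro rata mechanism* pays
$$\sigma_e(f)=\theta\,b_e,\qquad \theta=\min\{c,\ \beta/q(f)\},\tag{2}$$
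where $\beta/0=\infty$. It is continuous, and it spends $\theta q(f)\mathcal L(f)\le\beta\mathcal L(f)$.

For $q\in[0,1)$ and $\theta\in[0,1/u]$, let
$$\eta(q,\theta)=\min_{\substack{0\le x\le1-q\\0\le y\le q}}\left\{q-y+\frac{x}{1-\theta}+\frac{\big(1-q-x+(1-u\theta)y\big)^{d+1}}{(1-q)^d}\right\},\tag{3}$$
and set
$$E(\beta,c)=\inf_{0\le q<1}\eta\big(q,\min\{c,\beta/q\}\big),\qquad E(\beta)=\sup_{0\le c<1/u}E(\beta,c).$$

**Theorem 1.** *Let $d\ge1$, $u>1$ and $\beta>0$. The pro rata mechanism with cap $c$ has price of anarchy at most $1/E(\beta,c)$. Every link subsidy mechanism has price of anarchy at least $1/E(\beta)$, even on acyclic networks. Hence*
$$\mathrm{PoA}^{\rm link}(\beta)=1/E(\beta).$$

The proof is at the end of this subsection. The theorem says that a single statistic, the free-flow share, is worth as much as the entire topology and load vector.

The variables in (3) describe two errors that can occur together. Insensitive users stay on congested routes that they should leave, which is measured by $x$. Sensitive users take long subsidized routes that they should avoid, which is measured by $y$. Raising the rate $\theta$ reduces the first error and worsens the second. The following lemma shows that these errors account for the whole loss.

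**Lemma 1.** *Suppose that in a flow $f$ each user minimizes $A_P+\lambda B_P$ for a personal weight $\lambda\in[\lambda_-,\lambda_+]\subset(0,1]$. Let $q=q(f)$. If $q=1$, then $f$ is optimal. Otherwise,*
$$\frac{\mathcal L^{\rm opt}}{\mathcal L(f)}\ge\min_{\substack{0\le x\le1-q\\0\le y\le q}}\left\{q-y+\frac{x}{\lambda_+}+\frac{(1-q-x+\lambda_-y)^{d+1}}{(1-q)^d}\right\}.\tag{4}$$
*If $t=1/\lambda_+-1$ is at most $d$, the right side is at least*
$$1-(1-q)\,\omega(t)-q\,(1-\lambda_-/\lambda_+).\tag{5}$$

For the lower bound, we cannot simply fix a bad flow, because the mechanism sees the flow and adapts its payments. We use a continuous reply to every affordable rate.

**Lemma 2.** *Let $v>E(\beta)$. There is a continuous map $Q:[0,1/u]\to[0,1)$ such that $\eta(Q(\theta),\theta)<v$ whenever $\theta Q(\theta)\le\beta$. Moreover, if $Q(1/u)/u\le\beta$, then $1-Q(1/u)<v$.*

The lower-bound network $N_n$ has two disjoint directed paths $H_0$ and $H_1$, called *highways*, with $n$ *segments* each. Segments of $H_0$ have latency $1$, and segments of $H_1$ have latency $x^d$. A *stretch* is a subpath of a highway, possibly a single node.

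For each pair of stretches, one on each highway, add a new origin and a new destination. Join the origin to the start of both stretches, and the end of both stretches to the destination, by zero-latency *ramps*. The network is acyclic, and each new origin–destination pair has exactly two routes. A trip between the endpoints of a single link has exactly one route; we call such users *captive*.

**Lemma 3.** *Consider loads and link subsidies on $N_n$ along a sequence $n\to\infty$. Suppose every segment has latency $1$ and every ramp has subsidy at most $1/(2u)$. Fix $s\in[1,u]$. Suppose the average segment cost to type $s$ tends to $\gamma\in[-\infty,1]$ on one highway $H$, and to $\gamma'>0$ on the other highway $H'$.*

*For large $n$ and any $X\ge0$, there are trips of sensitivity $s$, each assigned to a cheapest route, with the following properties.*

1. *They place load $X$ on each segment of $H$, none on $H'$, and at most $X$ on any ramp.*
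2. *If they all switch routes, they place no load on $H$ and at most $X(\max\{\gamma,0\}/\gamma'+o(1))$ on each segment of $H'$.*

*If $\gamma<0$, the same holds with no load on $H'$ after the switch and with no assumption on $\gamma'$.*

The three lemmas are proved in the Appendix.

*Proof of Theorem 1:* Under (2), a user of sensitivity $s$ minimizes $A_P+(1-s\theta)B_P$. Lemma 1 with $\lambda_+=1-\theta$ and $\lambda_-=1-u\theta$ gives the upper bound.

For the lower bound, fix a mechanism and $v>E(\beta)$. Take $Q$ from Lemma 2, and let $\bar q=\max Q<1$.

*Step 1: Choose loads that hide the trip table.* Let $M=\max\{1,2u\beta n\}/(1-\bar q)$. For $q\in[0,\bar q]$, let $f^q$ put load $1$ on each segment of $H_1$, load $q/(1-q)$ on each segment of $H_0$, and load $M$ on each ramp. Every segment then has latency $1$, and $\mathcal L(f^q)=n/(1-q)$.

These loads form a Nash flow for a population of captive users, so the payments at $f^q$ respect the budget. Hence each ramp has subsidy at most $1/(2u)$. If $\alpha_i(q)$ denotes the average segment subsidy on $H_i$, we also have $q\,\alpha_0(q)\le\beta$.

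*Step 2: Find a fixed point.* Put $\hat\alpha_1=\min\{\alpha_1,1/u\}$. Let $\theta(q)$ be the point of $[0,1/u]$ nearest to
$$\frac{\alpha_0-\hat\alpha_1}{1-\hat\alpha_1}.\tag{6}$$
This function is continuous in $q$ and satisfies $\theta(q)\le\alpha_0(q)$. The continuous map $q\mapsto Q(\theta(q))$ has a fixed point $q_n\in[0,\bar q]$.

Pass to a subsequence along which $q_n$, $\theta(q_n)$ and both $\alpha_i(q_n)$ converge, the last two in $[0,\infty]$. Denote the limits by $q,\theta,\alpha_0,\alpha_1$. They are still related through (6), and they satisfy $q=Q(\theta)$ and $\theta q\le\beta$.

By Lemma 2, some feasible $(x,y)$ gives the objective in (3) a value below $v$. At the endpoints we choose this pair as follows.

- If $\theta=1/u$, take $x=0$ and $y=q$. The value is $1-q<v$.
- If $\theta=0$, take a minimizer with $y=0$. One exists because the objective is then a convex function of $x-y$ with derivative $-d$ at zero.

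*Step 3: Place the insensitive users.* If $x>0$, then $\theta<1/u$, and (6) gives
$$1-\alpha_0\ge(1-\theta)(1-\hat\alpha_1)>0.$$
Also, $\max\{1-\alpha_1,0\}\le1-\hat\alpha_1$. Use Lemma 3 with $s=1$ to supply the load $X=x/(1-q)\le1$ on $H_1$. If these users switch, they add at most $X/(1-\theta)+o(1)$ to each segment of $H_0$.

*Step 4: Place the sensitive users.* If $y>0$, then $\theta>0$, and (6) gives
$$1-u\alpha_0\le1-u\hat\alpha_1-u\theta(1-\hat\alpha_1).$$
If $\alpha_1<1/u$, the right side is at most $(1-u\theta)(1-u\alpha_1)$. If $\alpha_1\ge1/u$, it is negative. In either case, Lemma 3 with $s=u$ can supply the fraction $y/q$ of the load on $H_0$. This load tends to $Y=y/(1-q)$. If these users switch, they add at most $(1-u\theta)Y+o(1)$ to each segment of $H_1$.

*Step 5: Compare the flows.* Add captive users until every link has its load in $f^{q_n}$. The mechanism then makes exactly the payments considered above, so this is a Nash flow. Switching all non-captive users gives a feasible flow with total latency at most
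$$n\left[\frac{q}{1-q}-Y+\frac{X}{1-\theta}+\big(1-X+(1-u\theta)Y\big)^{d+1}+o(1)\right].$$
After division by $n/(1-q_n)$, this tends to the objective in (3) at $(x,y)$, which is below $v$. The price of anarchy therefore exceeds $1/v$. Let $v\downarrow E(\beta)$. ∎

### B. Explicit Bounds

Let $\psi(t)=\omega(t)-(u-1)t$. This function is strictly decreasing and has a unique root $\beta^*\in(0,d)$:
$$\omega(\beta^*)=(u-1)\beta^*.\tag{7}$$
Define
$$\Omega_u(\beta)=\max_{0<t\le\beta^*}\left\{\omega(t)-\beta\left(1+\frac1t\right)\psi(t)\right\}.\tag{8}$$
The maximum exists because the expression tends to $-\infty$ as $t\downarrow0$. Its counterpart for identical users is
$$\Omega_1(\beta)=\max_{0<t\le d}\ \omega(t)\left(1-\beta\left(1+\frac1t\right)\right).$$

**Proposition 1.** *For every $u>1$,*
$$\mathrm{PoA}^{\rm link}(\beta)\le\frac1{1-\Omega_u(\beta)},$$
*and the pro rata mechanism with cap $\beta^*/(1+\beta^*)$ meets this bound. Equality holds for every $\beta>0$ if $u\ge(d+1)^{1/d}$.*

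The proof is in the Appendix. The condition on $u$ holds for all $d$ when $u\ge2$, and for $d=4$ when $u\ge1.5$. Under this condition, no budget brings the worst-case loss below $\omega(\beta^*)$.

The explicit bound extends to latencies with terms of intermediate degree.

**Proposition 2.** *Let $d$ be an integer, and allow all polynomial latencies of degree at most $d$ with nonnegative coefficients. Some link subsidy mechanism has price of anarchy at most $1/(1-\Omega_u(\beta))$. This is optimal if $u\ge(d+1)^{1/d}$.*

The mechanism and proof are in the Appendix.

## IV. Comparison with Tolls

The root in (7) also determines which link instrument is preferable.

**Theorem 2.** *For every $u>1$ and $\beta>0$,*
$$\mathrm{PoA}^{\rm toll}(\beta)\ge\frac1{1-\omega(\beta)},$$
*with equality if $(u-1)\beta/(1+u\beta)\le\omega(\beta)$. If $\beta<\beta^*$, then $\mathrm{PoA}^{\rm link}(\beta)<\mathrm{PoA}^{\rm toll}(\beta)$. If $u\ge(d+1)^{1/d}$, the two are equal at $\beta=\beta^*$, and tolls are strictly better for every $\beta>\beta^*$.*

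For affine latencies, $\beta^*=(\sqrt u-\sqrt{u-1})^2$, which is close to $1/(4u)$ for large $u$. In our units, the crossover found in [1] for per-link bounds on parallel affine networks is $1/u$.

*Proof of Theorem 2:* Route a unit mass of users with $s=1$ over two parallel links with latencies $x^d$ and $1+\beta$. The optimum is $1-\omega(\beta)$. If a Nash flow puts $z<1$ on the first link, the toll there is at least $1+\beta-z^d$. Revenue is then at least $z(1+\beta-z^d)=1+\beta-\mathcal L$, so the budget forces $\mathcal L\ge1$. If $z=1$, then $\mathcal L=1$. This proves the lower bound.

For $t\le\min\{\beta,d\}$, the toll $\tau_e=ta_ef_e^d$ respects the budget. Lemma 1 applies with $\lambda_+=1/(1+t)$ and $\lambda_-=1/(1+ut)$, so the loss is at most
$$\max\left\{\omega(t),\ \frac{(u-1)t}{1+ut}\right\}.\tag{9}$$
Taking $t=\beta$ proves the equality claim.

For $t\le\beta^*$ with $t/(1+t)\le\beta$, the subsidy $\sigma_e=b_e\,t/(1+t)$ respects the budget. By (5), its loss is at most $\max\{\omega(t),(u-1)t\}=\omega(t)$. If $\beta<\beta^*$, we can choose such a $t$ larger than $\beta$, so subsidies are strictly better.

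Now let $\beta\ge\beta^*$ and $u\ge(d+1)^{1/d}$. The choice $t=\beta^*$ and Proposition 1 show that the optimal worst-case loss of link subsidies is exactly $\omega(\beta^*)$. At $t=\beta^*$, the second entry in (9) is strictly smaller than the first. Tolls therefore attain $\omega(\beta^*)$ at that budget, and a slightly larger $t$ gives a strictly smaller loss. ∎

## V. Subsidies with Full Information

The lower bound in Theorem 1 hides the trip table. We now let the designer know the trip table and every user's sensitivity. The designer may choose any link subsidies and any resulting Nash flow that respects the budget. Let $\mathrm{PoA}^{\rm full}(\beta)$ be the supremum, over instances, of the infimum of $\mathcal L(f)/\mathcal L^{\rm opt}$ over these choices. Lower bounds on this quantity apply in particular to the network-aware subsidies of [1].

**Theorem 3.** *For all $d\ge1$, $u>1$ and $\beta>0$,*
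$$\frac{1}{1-\max\left\{\omega\!\left(\frac1{u-1}\right),\ \Omega_1(\beta)\right\}}\ \le\ \mathrm{PoA}^{\rm full}(\beta)\ \le\ \mathrm{PoA}^{\rm link}(\beta).\tag{10}$$
*Moreover, both $\mathrm{PoA}^{\rm full}$ and $\mathrm{PoA}^{\rm link}$ have the following properties.*

1. *For fixed $u$ and $\beta$, they equal $(1+o(1))(1-1/u)\,d/\ln d$ as $d\to\infty$.*
2. *Their worst-case loss is $\omega(0)-\Theta(\min\{\sqrt\beta,1/u\})$, with constants depending only on $d$.*

The obstacle is a large group of sensitive users who have a free route. If another link pays more than a fraction $1/u$ of its latency, they take that link just to collect the payment. Paying them all to stay away is too expensive.

*Proof of Theorem 3:* A fully informed designer can reproduce any Nash flow of any mechanism, which gives the second inequality in (10). Two instances give the first.

*A four-link instance.* Links 1 and 2 run from a node $o$ to a common destination, with latencies $x^d$ and $C=u/(u-1)$. A node $o'$ has a zero-latency link 0 to $o$ and a zero-latency link 3 to the destination. A unit mass with $s=1$ starts at $o$, and a mass $M>2$ with $s=u$ starts at $o'$. Sending the latter on link 3 shows that $\mathcal L^{\rm opt}\le1-\omega(1/(u-1))$.

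Suppose a Nash flow respects the budget and has $\mathcal L<1$. Then $f_1<1$ and $f_2<1$. Thus $f_3\ge M-2$, and $\sigma_3\le\beta/(M-2)$. The users on link 3 do not prefer links 0 and 2, so $\sigma_2\le C/u+\sigma_3$. Since $f_1<1$, some users from $o$ take link 2, and therefore
$$f_1^d\ge C-\sigma_2\ge1-\sigma_3.$$
As $f_1+f_2\ge1$, we obtain $\mathcal L\ge1-\beta/(M-2)$. Letting $M\to\infty$ gives a worst-case loss of at least $\omega(1/(u-1))$.

*A two-link instance.* Take $t\in(0,d)$ with $q=\beta(1+1/t)<1$; if there is none, $\Omega_1(\beta)=0$. Use parallel links with latencies $x^d$ and $1+t$. All users have $s=1$, and their mass is $1+z$, where $(1+t)z=q/(1-q)$.

Putting load $1$ on the first link gives total latency $\mathcal L_0=1/(1-q)$, and the optimum is $\mathcal L_0-\omega(t)$. Total latency is convex in the first link's load and is minimized at $\zeta_t<1$. A flow with latency below $\mathcal L_0$ therefore puts less than $1$ on that link. To make it a Nash flow, a mass greater than $z$ must be paid more than $t$ each. This costs more than $zt=\beta\mathcal L_0$ and violates the budget. The loss is thus at least $(1-q)\omega(t)$, and maximizing over $t$ gives $\Omega_1(\beta)$.

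*Asymptotics.* Splitting (8) at any $t_0\in(0,\beta^*]$ gives
$$\Omega_u(\beta)\le\max\left\{\omega(t_0),\ \omega(0)-\beta\psi(t_0)/t_0\right\}.\tag{11}$$
For fixed $t$, formula (1) gives $1-\omega(t)\sim(1+t)\ln d/d$ as $d\to\infty$. With (10), this proves the lower bound in claim 1.

For the upper bound, fix $0<t_0<1/(u-1)$. Then $\psi(t_0)$ tends to a positive constant. For large $d$, we have $t_0\le\beta^*$, and the first entry in (11) is the larger. Apply Proposition 1 and let $t_0\uparrow1/(u-1)$.

For claim 2, note that $\omega$ is 1-Lipschitz and at most $1$. Hence $\omega(1/(u-1))\ge\omega(0)-2/u$. For $\beta\le1$, taking $t=\sqrt\beta$ gives $\Omega_1(\beta)\ge\omega(0)-3\sqrt\beta$. By (10), the improvement over $\omega(0)$ is at most $3\min\{\sqrt\beta,1/u\}$.

Conversely, put $\kappa=\omega(1/2)/2$ and $t_0=\kappa\min\{\sqrt\beta,1/u\}$. Then $\psi(t_0)\ge\kappa$ and $\beta/t_0\ge t_0$. Convexity gives $\omega(t_0)\le(1-t_0/d)\omega(0)$. By (11) and Proposition 1, the improvement is at least $t_0\min\{\omega(0)/d,\kappa\}$. ∎

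## VI. Route Subsidies

We return to a designer who sees only the network and its loads, but now let the payment depend on the route as a whole. The mechanism reimburses a user's extra delay, provided that the route is nearly cheapest under a suitable reference cost. Rebates based on a user's regret also appear in [13]. Here the eligibility condition makes the guarantee independent of sensitivities.

**Theorem 4.** *For all $d\ge1$, $u>1$ and $\beta>0$,*
$$\mathrm{PoA}^{\rm route}(\beta)=\frac1{1-\Omega_1(\beta)}\le\max\{1,1/\beta\}.$$
*This value is $1$ when $\beta\ge d/(d+1)$. It is approached by mechanisms that do not depend on $u$. It cannot be improved even with full information and a population in which every user has $s=1$.*

For example, take $\beta=1$ and any fixed $u>1$. Route subsidies come arbitrarily close to optimal routing on every network. Link subsidies lose a factor of order $d/\ln d$ in the worst case, even with full information.

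*Proof of Theorem 4:* On two parallel links, route and link subsidies coincide. The two-link instance in the proof of Theorem 3 therefore gives the lower bound.

For the upper bound, fix $0<\varepsilon<\beta/2$ and let $\beta'=\beta-2\varepsilon$. At loads $f$, put
$$\theta=\min\left\{\frac d{d+1},\frac{\beta'}{q(f)}\right\},\qquad C_P=A_P+(1-\theta)B_P,\qquad h=\frac{\varepsilon\mathcal L(f)}{\sum_ef_e}.$$
Let $\ell_{\min}$ and $C_{\min}$ be the minima of $\ell$ and $C$ over routes with the same endpoints as $P$. Pay
$$\sigma_P=(\ell_P-\ell_{\min}+h)\cdot\max\left\{0,\ 1-\frac{C_P-C_{\min}}h\right\}.$$
This payment is nonnegative and continuous in $f$.

A route with $C_P\ge C_{\min}+h$ pays nothing, so it costs at least $\ell_{\min}$. A route minimizing $C$ costs at most $\ell_{\min}-h$ to every user with $s\ge1$. In any Nash flow, every user therefore has
$$C_P<C_{\min}+h.\tag{12}$$

Since $\ell_{\min}\ge C_{\min}$, a user on $P$ receives at most $\theta B_P+2h$. The total mass of users is at most $\sum_ef_e$. Total spending is thus at most $(\beta'+2\varepsilon)\mathcal L(f)=\beta\mathcal L(f)$.

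Let $g$ be an optimal flow and let $t=\theta/(1-\theta)\le d$. Integrating (12) over users and multiplying by $1+t$ gives
$$\sum_e\big((1+t)a_ef_e^d+b_e\big)(f_e-g_e)\le(d+1)\varepsilon\mathcal L(f).$$
By the definition of $\omega$,
$$f_e^{d+1}-g_e^{d+1}\le(1+t)f_e^d(f_e-g_e)+\omega(t)f_e^{d+1}.$$
Together these bound the loss by $(1-q(f))\omega(t)+(d+1)\varepsilon$. Either $t=d$ and $\omega(t)=0$, or $q(f)=\beta'(1+1/t)$. In both cases the loss is at most $\Omega_1(\beta')+(d+1)\varepsilon$.

The function $\Omega_1$ is finite and convex on $(0,\infty)$, hence continuous. Letting $\varepsilon\to0$ proves the formula. Finally, its definition gives $\Omega_1(\beta)\le\max\{0,1-\beta(1+1/d)\}$, which implies the remaining bounds. ∎

## VII. Conclusion

For latencies $a_ex^d+b_e$ and a total budget, we found the best worst-case guarantee of continuous link subsidies when the trip table and individual sensitivities are unknown. A pro rata rule is enough, and full information leaves the guarantee asymptotically unchanged for steep latencies. Route subsidies avoid the cost of heterogeneity altogether. In this model, subsidies are fragile because they are paid link by link.

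Three questions remain open. With full information, we determined the large-degree asymptotics and the order of the improvement, but not the exact value. For tolls, we obtained the exact value only in the range stated in Theorem 2. We also did not treat mechanisms that combine tolls with subsidies.

## Appendix

*Proof of Lemma 1:* Scale the latencies so that $\mathcal L(f)=1$. For each user, let $P$ be the route taken in $f$ and $R$ the route assigned by an optimal flow $g$. All congestion delays are evaluated at $f$, and integrals are over users.

If $q=1$, then $A$ vanishes on every route. Hence $\mathcal L(f)=\int B_P\le\int B_R\le\mathcal L(g)$.

Suppose $q<1$. Writing $z^+=\max\{z,0\}$, define
$$x=\int(A_P-A_R)^+,\qquad y=\int(B_P-B_R)^+,\qquad w=\int(B_R-B_P)^+.$$
Then $x\le1-q$ and $y\le q$. Each user satisfies $A_P-A_R\le\lambda(B_R-B_P)$, which implies
$$(A_P-A_R)^+\le\lambda_+(B_R-B_P)^+,\qquad (A_R-A_P)^+\ge\lambda_-(B_P-B_R)^+.$$
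Integrating these inequalities gives
$$\sum_eb_eg_e=q-y+w\ge q-y+x/\lambda_+$$
and
$$\sum_ea_ef_e^dg_e=\int A_R\ge1-q-x+\lambda_-y\ge0.$$
Hölder's inequality gives
$$\Big(\sum_ea_ef_e^dg_e\Big)^{d+1}\le(1-q)^d\sum_ea_eg_e^{d+1}.$$
These three bounds prove (4).

Put $\zeta=(1-q-x+\lambda_-y)/(1-q)\ge0$. The objective in (4) equals
$$q-(1-\lambda_-/\lambda_+)\,y+(1-q)\left[\zeta^{d+1}+(1+t)(1-\zeta)\right].\tag{13}$$
For $t\le d$, the bracket is at least $1-\omega(t)$. Since $y\le q$, this gives (5). ∎

*Proof of Lemma 2:* The objective in (3) is jointly convex in $(q,x,y)$, because its last term is a perspective of $z\mapsto z^{d+1}$. The constraints are linear, so $\eta$ is convex in $q$. Substituting $x=(1-q)x'$ and $y=qy'$ expresses $\eta$ as a minimum over a fixed square, so $\eta$ is also continuous.

Thus $U(\theta)=\{q\in[0,1):\eta(q,\theta)<v\}$ is an interval. Each of its points stays in $U$ under a small change of $\theta$.

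Suppose $U$ is nonempty throughout an interval $[0,\theta_1]$. Then it has a continuous selection there, with any prescribed value in $U(\theta_1)$ at the right endpoint. To construct one, cover the interval by finitely many neighborhoods on which a constant selection is valid, with only the prescribed selection's neighborhood containing $\theta_1$. Then average the constants using a partition of unity.

Taking $x=0$ and $y=q$ shows that $\eta(q,1/u)\le1-q$. Hence $U(1/u)$ contains every $q$ sufficiently close to $1$. If $U$ is nonempty throughout $[0,1/u]$, choose a selection $Q$ with $1-Q(1/u)<v$, and we are done.

Otherwise, the rates with empty $U$ form a nonempty closed set. Let $c<1/u$ be its least element. Since $E(\beta,c)<v$, there is $q_1$ with $q_1\in U(\theta_1)$, where $\theta_1=\min\{c,\beta/q_1\}$. As $U(c)$ is empty, we have $\theta_1<c$ and $\theta_1q_1=\beta$. Choose a selection on $[0,\theta_1]$ ending at $q_1$, and set $Q(\theta)=q_1$ for $\theta>\theta_1$. All these larger rates satisfy $\theta Q(\theta)>\beta$, so nothing more is required. ∎

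*Proof of Lemma 3:* Every segment costs at most $1$, although its cost may be very negative. Let $J=\sqrt n$.

Cut $H$ at the first nodes where its cumulative cost reaches $J,2J,\ldots$, using only multiples that do not exceed its total cost. Each threshold is overshot by less than $1$. This partitions $H$ into at most $\sqrt n(\max\{\gamma,0\}+o(1))$ stretches, each of cost at most $J+1$. The final stretch meets this bound because the total cost is below the next threshold.

Cut $H'$ in the same way at multiples of $J+3$, and discard the part after the last cut. This gives $\sqrt n(\gamma'+o(1))$ stretches with no common segments, each of cost at least $J+2$.

On each chosen stretch of $H$, place a mass $X$ of users. Divide them equally among the origin–destination pairs whose other route uses a chosen stretch of $H'$. The two ramps of a route reduce its cost by an amount between $0$ and $1$. Each assigned route therefore costs at most $J+1$, and each alternative costs at least $J+1$. After the switch, the load on a chosen stretch of $H'$ is $X$ times the ratio of the two stretch counts, as required.

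If $\gamma<0$, pair the whole of $H$ with a single node of $H'$. For large $n$, the first route costs at most $-1$ and the second costs at least $-1$. ∎

*Proof of Proposition 1:* Write $t=\theta/(1-\theta)$ and
$$\varphi(q,t)=(1-q)\omega(t)+q(u-1)t=\omega(t)-q\psi(t).$$
For $\lambda_+=1-\theta$ and $\lambda_-=1-u\theta$, we have $1-\lambda_-/\lambda_+=(u-1)t$. So (5) gives $1-\eta(q,\theta)\le\varphi(q,t)$ whenever $\theta<1/u$ and $t\le d$.

The cap $\beta^*/(1+\beta^*)$ is below $1/u$, since $(u-1)\beta^*=\omega(\beta^*)<1$. When the cap is active, $\varphi=\omega(\beta^*)$. Otherwise $t<\beta^*$ and $q=\beta(1+1/t)$. In both cases $\varphi\le\Omega_u(\beta)$, which proves the upper bound.

For the lower bound, first note that
$$q\le(1-q)\zeta_0\quad\Longrightarrow\quad1-\eta(q,\theta)\ge\varphi(q,t)\ \text{ for all }\theta\in[0,1/u).\tag{14}$$
Indeed, $y=q$ and $x=(1-q)(1-\zeta_t)+(1-u\theta)q$ are then feasible. By (13), their objective value is $1-\varphi(q,t)$.

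Let $t^*$ maximize (8). We choose $q$ according to two cases.

- If $t^*<\beta^*$, put $q=\beta(1+1/t^*)$. Stationarity in (8) gives $\partial_t\varphi(q,t^*)=-\beta\psi(t^*)/(t^*)^2<0$.
- If $t^*=\beta^*$, choose $q\in(0,1)$ with $q(u-1)=(1-q)(1-\zeta_{t^*})$. Then $\partial_t\varphi(q,t^*)=0$.

In both cases $\varphi(q,t^*)=\Omega_u(\beta)$, and
$$q(u-1)\le(1-q)(1-\zeta_{t^*}).$$
In particular $q<1$. Since $\zeta_{t^*}\ge\zeta_0$ and $u\ge(d+1)^{1/d}=1/\zeta_0$, the hypothesis of (14) holds.

The function $\varphi(q,\cdot)$ is convex. In the first case, every rate with $\theta q\le\beta$ has $t\le t^*$, so $\varphi(q,t)\ge\varphi(q,t^*)$. In the second case, $t^*$ is a global minimizer. By (14), $E(\beta,c)\le1-\Omega_u(\beta)$ for every cap $c$. Theorem 1 completes the proof. ∎

*Proof of Proposition 2:* The lower bound follows from Proposition 1, since the class of latencies has been enlarged. For the upper bound, we rescale the truncated marginal-cost toll of [7] into a subsidy, as in [1], and use the variational-inequality method of [14].

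Let $m_e=\ell_e(f_e)+f_e\ell_e'(f_e)$, and pay
$$\sigma_e=\max\{0,\ \ell_e(f_e)-(1-\theta)m_e\}.$$
Choose the largest $\theta\le\beta^*/(1+\beta^*)$ for which the spending $S=\sum_ef_e\sigma_e$ is at most $\beta\mathcal L(f)$. Spending is jointly continuous in $(f,\theta)$, vanishes at $\theta=0$, and is strictly increasing in $\theta$ wherever it is positive. Hence $\theta$ is positive and continuous in $f$. Put $t=\theta/(1-\theta)$ and $c_e=\ell_e(f_e)-\sigma_e$.

Let $f$ be a Nash flow and $g$ an optimal flow. A user with routes $P$ in $f$ and $R$ in $g$ satisfies
$$\ell_P-u\sigma_P\le\ell_P-s\sigma_P\le\ell_R-s\sigma_R\le\ell_R-\sigma_R.$$
Integrating gives $\sum_ec_e(f_e-g_e)\le(u-1)S$.

We claim that every link satisfies
$$f_e\ell_e(f_e)-g_e\ell_e(g_e)\le(1+t)c_e(f_e-g_e)+\omega(t)f_e\ell_e(f_e)\,\mathbf 1[\sigma_e=0].$$

- If $\sigma_e>0$, then $(1+t)c_e=m_e$, and the claim follows from convexity of $x\ell_e(x)$.
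- If $\sigma_e=0$ and $g_e\ge f_e$, it follows from the same convexity and $m_e\ge(1+t)c_e$.
- If $\sigma_e=0$ and $g_e<f_e$, it follows from $\ell_e(g_e)\ge(g_e/f_e)^d\ell_e(f_e)$ and the definition of $\omega$.

Since $\sigma_e\le\theta\ell_e(f_e)$, the subsidized links account for at least $S/\theta$ of the total latency. Summing over links gives
$$\mathcal L(f)-\mathcal L(g)\le(1+t)(u-1)S+\omega(t)\left(\mathcal L(f)-\frac S\theta\right)=\omega(t)\mathcal L(f)-\frac S\theta\,\psi(t).$$
Either $t=\beta^*$ and $\psi(t)=0$, or $S=\beta\mathcal L(f)$. As $1/\theta=1+1/t$, the loss is at most $\Omega_u(\beta)$ in both cases. ∎
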